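# TREEWIDTH AND CONSTANT LAGRANGE MULTIPLIERS FOR QUASIDIFFERENTIABLE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multipliers in the directional Kuhn-Tucker condition vary with the direction. For a quasidifferentiable program whose blocks of variables interact along the edges of a graph $G$, we study the least number of blocks that must be held fixed before one multiplier serves all remaining directions. It is shown that for regular programs with one active inequality constraint, the largest value of this number at a directional Kuhn-Tucker point is exactly the treewidth of $G$ plus one, for every $G$. For regular programs with $m$ active constraints, the largest value is found exactly when $G$ is chordal and within a factor of two for every $G$. The lower bounds come from piecewise linear programs with linear constraints and two-dimensional blocks. An example shows that the regularity assumption cannot be omitted.

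## 1. Introduction

The quasidifferential calculus of Demyanov and Rubinov [9] leads to multiplier rules in which the multipliers are not constants. They depend either on a choice of supergradients (see [14], [19]) or on a direction (see [8], [11], [12]). Dinh and Tuan [12] proved that the directional rule holds at every local solution of a regular problem. They recovered constant multipliers for convex problems satisfying the Slater condition, and gave a problem for which no constant multiplier exists. Such examples do not tell us how much of a problem is responsible for the failure.

We measure this as follows. Split the variables into blocks, and let a graph $G$ record which blocks interact in the directional derivatives. The *defect* of a point is the least number of blocks that have to be held fixed for the rule to hold with a constant multiplier. Let $D_m(G)$ be the largest defect of a directional Kuhn-Tucker point of a regular problem with $m$ active constraints, the dimensions of the blocks being arbitrary. We prove that

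$$D_1(G)=\operatorname{tw}(G)+1\quad\text{for every graph }G,$$

where tw denotes the treewidth. For general $m$ we prove

$$\tfrac12\,w_m(G)\le D_m(G)\le w_m(G),$$

where $w_m(G)$ is the size of the largest union of $m$ bags in a tree decomposition chosen to make this size smallest. Thus the constant multiplier rule extends to all regular nonconvex problems of bounded treewidth, apart from a number of blocks that does not depend on the size of the problem. No such extension exists for any class of graphs of unbounded treewidth. This remains so for directionally invex problems with one linear constraint and a unique global solution.

The nearest results known to us are of two kinds. For separable problems, the Shapley-Folkman lemma bounds the duality gap in terms of the number of constraints (see [4], [6], [10], [21]). Those results concern optimal values and the convexified problem, whereas ours concern a prescribed stationary point and allow the blocks to interact. For smooth problems, Arutyunov [3] showed that a single Fritz John multiplier satisfies the second-order condition on a subspace whose codimension is at most the number of constraints. Our upper bound is a first-order nonsmooth analogue of this.

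Section 2 defines the defect. Section 3 contains the upper bound, the construction giving the lower bound, and two examples. In Section 4 the two bounds are compared and a consequence for duality is drawn. We first fix the notation.

A function $f:\mathbb R^n\to\mathbb R$ is *quasidifferentiable* at $x_0$ if its one-sided directional derivative exists and has the form

$$f'(x_0,r)=\max_{\xi\in\underline\partial f(x_0)}\langle r,\xi\rangle+\min_{\xi\in\overline\partial f(x_0)}\langle r,\xi\rangle,\qquad r\in\mathbb R^n,$$

with nonempty compact convex sets $\underline\partial f(x_0)$, $\overline\partial f(x_0)$. We study the problem (P)

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,$$

where $m\ge1$ and all functions are quasidifferentiable at $x_0$. Inactive constraints have zero multipliers, so we discard them and assume throughout that $g_i(x_0)=0$ for all $i$. Put

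$$L(\lambda,r):=f'(x_0,r)+\sum_{i=1}^m\lambda_i\,g_i'(x_0,r).$$

## 2. Multiplier defect of (P)

**Definition 2.1.** ([12]) The point $x_0$ is a *directional Kuhn-Tucker point* of (P) if for each $r\in\mathbb R^n$ there is $\lambda\in\mathbb R^m_+$ with $L(\lambda,r)\ge0$.

**Definition 2.2.** ([12, Definition 2.4 and Lemma 3.1]) Problem (P) is *regular* at $x_0$ if there are $\bar x\in\mathbb R^n$ and $\delta>0$ such that

$$\max_{\xi\in\underline\partial g_i(x_0)}\langle\bar x,\xi\rangle+\max_{\xi\in\overline\partial g_i(x_0)}\langle\bar x,\xi\rangle\le-\delta,\qquad i=1,\dots,m.\tag{2.1}$$

By [12, Theorem 3.2], a local solution at which (P) is regular is a directional Kuhn-Tucker point.

Let $G=(V,E)$ be a finite simple graph with $V\ne\emptyset$, and write $\mathbb R^n=\prod_{v\in V}\mathbb R^{n_v}$. The components $r_v$ of a vector $r$ are its *blocks*, and $\operatorname{supp}r:=\{v\mid r_v\ne0\}$. Two subsets of $V$ *touch* if they intersect or are joined by an edge. A subset of $V$ is *connected* if it is nonempty and induces a connected subgraph.

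**Definition 2.3.** A function $h:\mathbb R^n\to\mathbb R$ is *$G$-additive* if $h(r+s)=h(r)+h(s)$ whenever $\operatorname{supp}r$ and $\operatorname{supp}s$ do not touch. Problem (P) has *pattern* $G$ at $x_0$ if $f'(x_0,\cdot)$ and all $g_i'(x_0,\cdot)$ are $G$-additive.

**Definition 2.4.** The *defect* $d(\mathrm P,x_0)$ is the least cardinality of a set $X\subset V$ for which there is $\lambda\in\mathbb R^m_+$ satisfying

$$L(\lambda,r)\ge0\quad\text{for all } r \text{ with }\operatorname{supp}r\cap X=\emptyset.\tag{2.2}$$

**Remark 2.1.** (i) We have $0\le d(\mathrm P,x_0)\le|V|$, and the defect is zero exactly when a constant multiplier exists. The defect does not depend on the choice of quasidifferentials.

(ii) Suppose that $f$ and the $g_i$ are sums of directionally differentiable terms, and that each term is either differentiable at $x_0$ or depends only on the blocks of one clique of $G$. Then (P) has pattern $G$, because a clique cannot meet two sets that do not touch. So only the nonsmooth terms create edges, and a constraint may involve every block. Separable problems have the pattern with no edges.

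**Lemma 2.1.** *Let $x_0$ be a directional Kuhn-Tucker point. Suppose that* (P) *is regular at $x_0$, or that $f'(x_0,\cdot)$ and all $g_i'(x_0,\cdot)$ are piecewise linear. Then there is $c>0$ such that the multipliers in Definition 2.1 can all be chosen in*

$$\Lambda_c:=\Big\{\lambda\in\mathbb R^m_+\ \Big|\ \sum_i\lambda_i\le c\Big\}.$$

*Proof.* Put $\gamma(r):=\max_i g_i'(x_0,r)$. By Definition 2.1,

$$\gamma(r)\le0\ \Longrightarrow\ f'(x_0,r)\ge0.\tag{2.3}$$

In the regular case we use the usual exact penalty argument. If $\gamma(r)\le0$, take $\lambda=0$. Otherwise set $t=\gamma(r)/\delta$. From (2.1),

$$g_i'(x_0,r+t\bar x)\le g_i'(x_0,r)-t\delta\le0,\qquad i=1,\dots,m.$$

Let $K>0$ be a Lipschitz constant of $f'(x_0,\cdot)$, and put $c=K\|\bar x\|/\delta$. Applying (2.3) to $r+t\bar x$ gives $f'(x_0,r)\ge-c\gamma(r)$. Hence we may take $\lambda=ce_j$, where the index $j$ attains $\gamma(r)$.

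In the piecewise linear case, cover $\mathbb R^n$ by finitely many polyhedral cones on each of which all the derivatives are linear. By (2.3) and the Farkas lemma, each cone has one multiplier valid for all its directions. These finitely many multipliers lie in some $\Lambda_c$. □

We end this section with the graph theory that will be needed. A *tree decomposition* of $G$ consists of a finite tree $T$ and *bags* $W_t\subset V$, $t\in T$, with two properties. Both ends of each edge lie in a common bag, and for each $v\in V$ the nodes $t$ with $v\in W_t$ form a nonempty subtree. Put

$$w_m(G):=\min_{(T,W)}\ \max_{t_1,\dots,t_m\in T}|W_{t_1}\cup\dots\cup W_{t_m}|.$$

The *treewidth* is $\operatorname{tw}(G):=w_1(G)-1$, and the empty graph is given treewidth $-1$. Adding a set $X\subset V$ to every bag of a decomposition of $G-X$ shows that

$$w_m(G)\le|X|+m\big(\operatorname{tw}(G-X)+1\big).\tag{2.4}$$

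A graph is *chordal* if it has no induced cycle of length at least four. We use the following standard facts.

**(F1)** The intersection graph of a finite family of subtrees of a tree is chordal. Every chordal graph has a tree decomposition whose bags are cliques [16].

**(F2)** Every nonempty chordal graph has a vertex whose neighbours form a clique [13].

**(F3)** If a family of subtrees of a finite tree has no $k+1$ pairwise disjoint members, then some set of at most $k$ nodes meets every member. To see this, root the tree and take a member whose top node is deepest. Every member meeting it contains that node. Remove these members and use induction.

**Definition 2.5.** Let $k\ge0$. A family of connected subsets of $V$ is a *$k$-bramble* if among any $k+1$ of its members some two touch. Its *order* is the least cardinality of a set meeting all its members. The largest order of a $k$-bramble in $G$ is denoted by $\beta_k(G)$.

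Clearly $0=\beta_0(G)\le\beta_1(G)\le\cdots$. The $1$-brambles are the usual brambles, and the theorem of Seymour and Thomas [20] states that

$$\beta_1(G)=\operatorname{tw}(G)+1.\tag{2.5}$$

## 3. Upper and lower bounds for the defect

### 3.1. Upper bounds

**Theorem 3.1.** *Let* (P) *have pattern $G$ at a directional Kuhn-Tucker point $x_0$. Suppose that* (P) *is regular at $x_0$ or, more generally, that the multipliers in Definition 2.1 can be chosen in a bounded set. Then for every tree decomposition of $G$ there are $\lambda\in\mathbb R^m_+$ and a union $X$ of at most $m$ bags such that* (2.2) *holds. Consequently,*

$$d(\mathrm P,x_0)\le w_m(G)\le m\big(\operatorname{tw}(G)+1\big).$$

The proof rests on two lemmas. For a graph $H$, let $\Delta_k(H)$ be the simplicial complex of all subsets of the independent $k$-element sets of $H$. Recall that a complex is *$j$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $j$ extends over the ball. In particular, $(-1)$-connected means nonempty.

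The first lemma is known. It follows from the sequential Cohen-Macaulay property of chordal graphs [15]. We include a proof, using the vertex decomposition of [22, Corollary 7].

**Lemma 3.1.** *If a finite chordal graph $H$ has an independent set of $k\ge1$ vertices, then $\Delta_k(H)$ is $(k-2)$-connected.*

*Proof.* We use induction on the number of vertices. The case $k=1$ is trivial, so let $k\ge2$. If $H$ has no edges, then $\Delta_k(H)$ is the $(k-1)$-skeleton of a simplex, which is $(k-2)$-connected.

Otherwise apply (F2) to a component containing an edge. This gives adjacent vertices $a,b$ whose closed neighbourhoods satisfy $N[a]\subset N[b]$. In an independent set containing $b$, we may therefore replace $b$ by $a$. Hence $H-b$ has an independent $k$-set, and $\Delta':=\Delta_k(H-b)$ is $(k-2)$-connected by induction. If no independent $k$-set contains $b$, we are done.

If one does, then $\Delta'':=\Delta_{k-1}(H-N[b])$ is $(k-3)$-connected by induction. The same replacement shows that $\Delta''\subset\Delta'$. Now $\Delta_k(H)$ is the union of $\Delta'$ and the cone over $\Delta''$ with apex $b$, and these two complexes intersect in $\Delta''$. A union of two $j$-connected complexes with $(j-1)$-connected intersection is $j$-connected [7, Section 10]. Taking $j=k-2$ finishes the proof. □

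**Lemma 3.2.** *Let $\Lambda$ be a convex polytope of dimension $m$. Let $F:\Lambda\times\mathbb R^n\to\mathbb R$ be affine in its first variable, and positively homogeneous and $G$-additive in its second. Suppose that*

$$\max_{\lambda\in\Lambda}F(\lambda,r)\ge0\quad\text{for all }r\in\mathbb R^n.\tag{3.1}$$

*Then for every tree decomposition $(T,W)$ of $G$ there are $\lambda^*\in\Lambda$ and a union $X$ of at most $m$ bags such that $F(\lambda^*,r)\ge0$ whenever $\operatorname{supp}r\cap X=\emptyset$.*

*Proof.* Call a direction $r$ *connected* if its support is connected. For such $r$, the set

$$T(r):=\{t\in T\mid W_t\cap\operatorname{supp}r\ne\emptyset\}$$

is a nonempty subtree of $T$. If $T(r)\cap T(s)=\emptyset$, then the supports of $r$ and $s$ do not touch.

We claim that for some $\lambda^*\in\Lambda$ the family

$$\{T(r)\mid r\text{ connected},\ F(\lambda^*,r)<0\}\tag{3.2}$$

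has no $m+1$ pairwise disjoint members.

Suppose not. Then for each $\lambda\in\Lambda$ there is a set $\sigma_\lambda$ of $m+1$ connected directions with pairwise disjoint subtrees such that the relatively open set

$$U_\lambda:=\{\mu\in\Lambda\mid F(\mu,a)<0\text{ for all }a\in\sigma_\lambda\}$$

contains $\lambda$. By the Lebesgue number lemma, $\Lambda$ has a finite triangulation in which the closed star of each vertex $z$ lies in some $U_\lambda$. Choose one such $\lambda$ for each $z$, and write $\sigma(z)$ for $\sigma_\lambda$. For a closed simplex $\tau$ of the triangulation, let $\Sigma(\tau)$ be the union of the sets $\sigma(z)$ over the vertices $z$ of $\tau$. Then

$$F(\lambda,a)<0\quad\text{for all }\lambda\in\tau,\ a\in\Sigma(\tau).\tag{3.3}$$

Let $\Sigma$ be the union of all the sets $\sigma(z)$. Let $H$ be the graph on $\Sigma$ in which distinct $a,b$ are adjacent when $T(a)\cap T(b)\ne\emptyset$. By (F1), the induced subgraph $H[\Sigma(\tau)]$ is chordal, and it has an independent set of $m+1$ vertices. By Lemma 3.1, the complex

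$$\Delta(\tau):=\Delta_{m+1}\big(H[\Sigma(\tau)]\big)$$

is $(m-1)$-connected. Moreover, $\Delta(\tau')\subset\Delta(\tau)$ when $\tau'$ is a face of $\tau$. We regard all these complexes as subsets of the standard simplex of $\mathbb R^\Sigma$.

There is a continuous map $\varphi=(\varphi_a)_{a\in\Sigma}:\Lambda\to\mathbb R^\Sigma$ with $\varphi(\tau)\subset\Delta(\tau)$ for every $\tau$. Indeed, first choose $\varphi(z)\in\Delta(z)$ at each vertex. Suppose that $\varphi$ has been defined on the simplices of dimension less than $j$, where $1\le j\le m$. It maps the boundary of a $j$-simplex $\tau$ into the $(m-1)$-connected complex $\Delta(\tau)$, so it extends over $\tau$ with values in $\Delta(\tau)$.

Put

$$R(\lambda):=\sum_{a\in\Sigma}\varphi_a(\lambda)\,a.$$

The directions $a$ with $\varphi_a(\lambda)>0$ form an independent set of $H$, so no two of their supports touch. Additivity and homogeneity give

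$$F(\mu,R(\lambda))=\sum_{a\in\Sigma}\varphi_a(\lambda)F(\mu,a)\quad\text{for all }\mu,\lambda\in\Lambda.\tag{3.4}$$

By (3.3) and (3.4), $F(\lambda,R(\lambda))<0$ for every $\lambda\in\Lambda$.

Write $F(\mu,a)=\alpha_a+\langle\mu,y_a\rangle$, and put $y(\lambda):=\sum_a\varphi_a(\lambda)y_a$. By Brouwer's theorem, the map sending $\lambda$ to the Euclidean projection of $\lambda+y(\lambda)$ onto $\Lambda$ has a fixed point $\bar\lambda$. This point satisfies $\langle\mu-\bar\lambda,y(\bar\lambda)\rangle\le0$ for all $\mu\in\Lambda$. It follows from (3.4) that

$$F(\mu,R(\bar\lambda))\le F(\bar\lambda,R(\bar\lambda))<0\quad\text{for all }\mu\in\Lambda.$$

This contradicts (3.1) and proves the claim.

By (F3), some set of at most $m$ nodes meets all members of (3.2). Let $X$ be the union of their bags. Then $F(\lambda^*,r)\ge0$ for every connected $r$ whose support avoids $X$. Any direction whose support avoids $X$ is the sum of its restrictions to the components of its support. No two of these components touch, so additivity gives the conclusion. □

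*Proof of Theorem 3.1.* By the assumption or by Lemma 2.1, condition (3.1) holds with $F=L$ and $\Lambda=\Lambda_c$ for some $c>0$. Apply Lemma 3.2. □

A Fritz John version holds without regularity.

**Corollary 3.1.** *Let* (P) *have pattern $G$ at a local solution $x_0$. Then there are $X\subset V$ with $|X|\le w_m(G)$ and constants $\lambda_0,\dots,\lambda_m\ge0$ with sum one such that*

$$\lambda_0f'(x_0,r)+\sum_{i=1}^m\lambda_ig_i'(x_0,r)\ge0\quad\text{whenever }\operatorname{supp}r\cap X=\emptyset.$$

*Proof.* By [12, Theorem 3.1], for each $r$ the inequality holds with a nonzero vector of nonnegative multipliers depending on $r$. Normalize these vectors to lie in the standard simplex of $\mathbb R^{m+1}$, which has dimension $m$, and apply Lemma 3.2. □

### 3.2. Lower bounds

Following [12], we call $f,g_1,\dots,g_m$ *directionally $\eta$-invex* at $x_0$ on $\mathbb R^n$ if each of them, say $h$, satisfies

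$$h(x)-h(x_0)\ge h'(x_0,\eta(x))\quad\text{for all }x\in\mathbb R^n,$$

with the same map $\eta$. The next theorem turns any $m$-bramble into a program.

**Theorem 3.2.** *For every graph $G$ and every $m\ge1$ there is a problem* (P) *with two-dimensional blocks and pattern $G$ at $x_0=0$ such that:*

(i) *the constraints are linear, and $f$ is piecewise linear and positively homogeneous;*

(ii) (P) *is regular at $0$, and its functions are directionally $\eta$-invex at $0$ on $\mathbb R^n$ with $\eta(x)=x$;*

(iii) *$f(x)\ge\|x\|_1$ for all feasible $x$, so that $0$ is the unique global solution and a directional Kuhn-Tucker point;*

(iv) *for every $\lambda\in\mathbb R^m$ and every $X\subset V$ with $|X|<\beta_m(G)$, there is $r\ne0$ with*

$$\operatorname{supp}r\cap X=\emptyset,\qquad L(\lambda,r)\le-\|r\|_1.$$

*In particular, $d(\mathrm P,0)\ge\beta_m(G)$.*

*Proof.* Let $\{B_1,\dots,B_p\}$ be an $m$-bramble of order $\beta_m(G)$. Define directions $r^1,\dots,r^p\in(\mathbb R^2)^V$ by

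$$r^j_v:=\begin{cases}(1,j)&\text{if }v\in B_j,\\(0,0)&\text{if }v\notin B_j.\end{cases}$$

Call $J\subset\{1,\dots,p\}$ *admissible* if no two of the sets $B_j$, $j\in J$, touch. An admissible set has at most $m$ elements. Hence

$$Z:=\bigcup_{J\text{ admissible}}\operatorname{span}\{r^j\mid j\in J\}$$

is a finite union of subspaces of dimension at most $m$.

We first construct a $G$-additive penalty that is positive outside $Z$. For $v\in V$ and $uv\in E$ put

$$Z_v:=\bigcup_{j=1}^p\mathbb R\,r^j_v\subset\mathbb R^2,\qquad Z_{uv}:=\bigcup_{j=1}^p\mathbb R\,(r^j_u,r^j_v)\subset\mathbb R^4.$$

With distances taken in the $\ell_1$-norm, let

$$\pi(x):=\sum_{v\in V}\operatorname{dist}(x_v,Z_v)+\sum_{uv\in E}\operatorname{dist}\big((x_u,x_v),Z_{uv}\big).$$

Each term is the minimum of finitely many polyhedral seminorms $\rho_j$. Since

$$\min_j\rho_j=\sum_j\rho_j-\max_j\sum_{l\ne j}\rho_l,$$

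the function $\pi$ is a difference of polyhedral sublinear functions. It is $G$-additive by Remark 2.1, and $\pi(\pm r^j)=0$ for all $j$. We claim that

$$\pi(x)=0\ \Longrightarrow\ x\in Z.\tag{3.5}$$

Let $\pi(x)=0$ and $x_v\ne0$. Since $x_v\in Z_v$, we have $x_v=t(1,j)$ with $t\ne0$ and $v\in B_j$. If $u$ is adjacent to $v$, then $(x_u,x_v)=s(r^l_u,r^l_v)$ for some $s$ and $l$. The equality $s\,r^l_v=t(1,j)$ forces $s=t$ and $l=j$. Thus $x_u=t(1,j)$ if $u\in B_j$, and $x_u=0$ otherwise.

Since $B_j$ is connected, repeating this argument shows that $B_j$ is the component of $\operatorname{supp}x$ containing $v$, and that $x$ agrees with $t\,r^j$ on it. Distinct components of $\operatorname{supp}x$ do not touch, so their indices form an admissible set. This proves (3.5).

Next we choose the constraints. For a subspace of dimension at most $m$, the $m\times n$ matrices that are not injective on it form a proper algebraic set. So there is a matrix $A$ with positive entries that is injective on each of the finitely many subspaces making up $Z$. After multiplying $A$ by a positive number, we have

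$$\|Ax\|_1\ge3\|x\|_1\quad\text{for all }x\in Z.$$

The compact set $\{x\mid\|x\|_1=1,\ \|Ax\|_1\le2\}$ is then disjoint from $Z$. By (3.5), there is $M>0$ with $M\pi\ge2$ on this set. By homogeneity,

$$M\pi(x)+\|Ax\|_1\ge2\|x\|_1\quad\text{for all }x\in\mathbb R^n.\tag{3.6}$$

Define

$$g_i(x):=(Ax)_i,\qquad f(x):=M\pi(x)-\|x\|_1-\sum_{i=1}^m(Ax)_i.$$

These functions are $G$-additive and quasidifferentiable at $0$, and they coincide with their directional derivatives there. This gives the pattern, (i), and the invexity in (ii). Take $\underline\partial g_i(0)=\{\nabla g_i\}$ and $\overline\partial g_i(0)=\{0\}$. Since $A$ has positive entries, (2.1) holds with $\bar x=-(1,\dots,1)$.

If $x$ is feasible, then $-\sum_i(Ax)_i=\|Ax\|_1$, and (3.6) gives $f(x)\ge\|x\|_1$. Together with regularity, this proves (iii).

Finally, a set $X$ with $|X|<\beta_m(G)$ misses some $B_j$. The linear terms cancel in the sum

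$$L(\lambda,r^j)+L(\lambda,-r^j)=-2\|r^j\|_1.$$

So one of the directions $\pm r^j$ satisfies (iv). □

**Remark 3.1.** (i) The construction is stable under perturbations of the objective. Add to $f$ any $G$-additive difference of sublinear functions $h$ with $|h(x)|\le\varepsilon\|x\|_1$, where $\varepsilon<1$. Then $0$ remains the unique solution, and its defect is still at least $\beta_m(G)$.

(ii) The second coordinate of a block serves only to identify the index $j$. If the sets $B_j$ are pairwise disjoint, the same proof works with scalar blocks.

Here is an explicit problem with scalar variables and a large defect.

**Example 3.1.** Let $G$ be the $q\times q$ grid, with one real variable at each vertex. Write $t^\pm=\max\{\pm t,0\}$, and put

$$s_\pm(x):=\sum_vx_v^\pm,\qquad \pi(x):=\sum_{uv\text{ horizontal}}|x_u^+-x_v^+|+\sum_{uv\text{ vertical}}|x_u^--x_v^-|.$$

Consider the problem (P1)

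$$\min f(x):=3q^2\pi(x)-3s_+(x)+s_-(x)\quad\text{subject to}\quad\sum_vx_v\le0.$$

It is regular and has pattern $G$ at $0$.

Let $x$ be feasible, so that $s_+(x)\le s_-(x)$. Choose a row containing a largest entry of $x^+$ and a column containing a largest entry of $x^-$. At their common vertex one of $x^+$, $x^-$ vanishes. Therefore

$$\pi(x)\ge\min\{\max_vx_v^+,\ \max_vx_v^-\}\ge s_+(x)/q^2.$$

Hence $f(x)\ge s_-(x)\ge\frac12\|x\|_1$, and $0$ is the unique solution.

If $r$ is the indicator vector of a row, then $L(\lambda,r)=q(\lambda-3)$. If $-r$ is the indicator vector of a column, then $L(\lambda,r)=q(1-\lambda)$. No $\lambda$ makes both numbers nonnegative. A set of fewer than $q$ vertices misses a row and a column, so $d(\mathrm{P1},0)\ge q$.

The next example shows that Theorem 3.1 fails when the multipliers are unbounded, even for separable problems.

**Example 3.2.** Let $G$ have $N$ vertices and no edges. For $k=2,4$, let $h_k$ be the support function of the compact convex set

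$$K_k:=\{a\in\mathbb R^2\mid a_2^k\le a_1\le1\}.$$

Consider the problem (P2)

$$\min f(x):=-\sum_vh_4(x_v)\quad\text{subject to}\quad g(x):=\sum_vh_2(x_v)\le0.$$

At $0$ we use the quasidifferentials $[\{0\},-K_4^N]$ for $f$ and $[K_2^N,\{0\}]$ for $g$.

If $a\in K_4$, then $a=0$ or $a_1>0$. In both cases $a\in tK_2$ for all large $t$. It follows that

$$-\overline\partial f(0)=K_4^N\subset\operatorname{cone}K_2^N=\underline\partial f(0)+\operatorname{cone}\underline\partial g(0).$$

Thus $0$ is a Kuhn-Tucker point in the sense of [12, Definition 2.2], and hence a directional Kuhn-Tucker point by [12, Theorem 2.1]. By (2.3) and homogeneity, it is a global solution.

Suppose that (2.2) holds with $X\ne V$. Taking directions supported in one block outside $X$, we get $h_4\le\lambda h_2$, that is, $K_4\subset\lambda K_2$. For the points $(s^4,s)$ this means $\lambda s^2\ge1$ for all $s\in(0,1]$, which is impossible. So $d(\mathrm{P2},0)=N$, although $w_1(G)=1$.

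## 4. The largest defect and duality

### 4.1. The largest defect for a given pattern

Let $D_m(G)$ be the maximum of $d(\mathrm P,x_0)$ over all problems with $m$ active constraints that are regular and have pattern $G$ at a directional Kuhn-Tucker point $x_0$. The dimensions of the blocks are arbitrary.

**Theorem 4.1.** *For every graph $G$ and every $m\ge1$,*

$$\beta_m(G)\le D_m(G)\le w_m(G)\le\beta_{m-1}(G)+\beta_m(G).\tag{4.1}$$

*In particular,*

$$D_1(G)=\operatorname{tw}(G)+1,\qquad \tfrac12\,w_m(G)\le D_m(G)\le w_m(G).$$

*Proof.* The first two inequalities in (4.1) follow from Theorems 3.2 and 3.1.

For the third, we first observe that pairwise disjoint nonempty sets $C_1,\dots,C_m\subset V$ satisfy

$$\sum_{i=1}^m\big(\operatorname{tw}(G[C_i])+1\big)\le\beta_m(G).\tag{4.2}$$

Indeed, by (2.5) each $G[C_i]$ has a $1$-bramble of order $\operatorname{tw}(G[C_i])+1$. Among any $m+1$ members of the union of these families, two belong to the same family and therefore touch. So the union is an $m$-bramble of $G$. Since the $C_i$ are disjoint, its order is the left side of (4.2).

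Now let $\mathcal C$ be the family of all connected sets $C$ with

$$m\big(\operatorname{tw}(G[C])+1\big)>\beta_m(G).$$

By (4.2), $\mathcal C$ has no $m$ pairwise disjoint members, so it is an $(m-1)$-bramble. Choose a set $X$ with $|X|\le\beta_{m-1}(G)$ that meets all its members. No component of $G-X$ belongs to $\mathcal C$. The treewidth of a nonempty graph is the largest treewidth of its components, so

$$m\big(\operatorname{tw}(G-X)+1\big)\le\beta_m(G).$$

The third inequality now follows from (2.4). The last assertions follow from $\beta_0(G)=0$ and $\beta_{m-1}(G)\le\beta_m(G)$. □

**Corollary 4.1.** *Fix $m\ge1$. Then $D_m$ is bounded on a class of graphs if and only if the class has bounded treewidth.*

*Proof.* By (2.5) and (4.1), $\operatorname{tw}(G)+1\le D_m(G)\le m(\operatorname{tw}(G)+1)$. □

**Corollary 4.2.** *If $G$ is chordal, then $D_m(G)$ equals the largest number of vertices in a union of $m$ cliques of $G$. This value is attained with scalar blocks.*

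*Proof.* The upper bound follows from Theorem 3.1, applied to a decomposition whose bags are cliques. Conversely, let $U$ be a union of $m$ cliques. Among any $m+1$ vertices of $U$ two are adjacent, so the singletons of $U$ form an $m$-bramble of order $|U|$. Apply the construction of Theorem 3.2 to this family, using Remark 3.1 (ii). □

For instance, the largest defect is $\min\{m,N\}$ for separable problems with $N$ blocks, and $\min\{2m,N\}$ when $G$ is a path on $N$ vertices. Taking $m$ disjoint cliques of equal size shows that the bound $m(\operatorname{tw}(G)+1)$ is attained for every $m$ and every value of the treewidth. On grids the dependence on $m$ is different.

**Corollary 4.3.** *If $G$ is the $q\times q$ grid and $1\le m\le q^2$, then*

$$\tfrac14\,q\sqrt m\le D_m(G)\le3q\sqrt m.$$

*Proof.* Put $a=\lceil\sqrt m\rceil$ and $\ell=\lfloor q/a\rfloor$. Since $a\le q$, we have $\ell\ge q/(2a)\ge q/(4\sqrt m)$.

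The grid contains $m$ disjoint $\ell\times\ell$ subgrids. In each of them, the unions of a row and a column form a $1$-bramble of order $\ell$. By (2.5), (4.1) and (4.2), $D_m(G)\ge m\ell\ge\frac14q\sqrt m$.

For the upper bound, delete the rows whose numbers are multiples of $\ell+1$. There are at most $a-1$ of them. Each remaining strip has at most $\ell$ rows. It has treewidth at most $\ell$: list its vertices column by column and take as bags the runs of $\ell+1$ consecutive vertices. By (2.4) and (4.1),

$$D_m(G)\le(a-1)q+m(\ell+1)\le2q\sqrt m+m\le3q\sqrt m.\qquad\square$$

### 4.2. Lagrangian dual problem of (P)

For $X\subset V$, consider the ordinary dual function of the problem in which the blocks in $X$ are fixed:

$$\theta_X(\lambda):=\inf\Big\{f(x)+\sum_{i=1}^m\lambda_ig_i(x)\ \Big|\ x_v=(x_0)_v\text{ for all }v\in X\Big\}.$$

**Theorem 4.2.** *Let* (P) *be regular and have pattern $G$ at a directional Kuhn-Tucker point $x_0$. Suppose that its functions are directionally $\eta$-invex at $x_0$ on $\mathbb R^n$, with $\operatorname{supp}\eta(x)\subset\operatorname{supp}(x-x_0)$ for all $x$. Then there is $X\subset V$ with $|X|\le w_m(G)$ such that*

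$$\max_{\lambda\in\mathbb R^m_+}\theta_X(\lambda)=f(x_0).$$

*On the other hand, for every $G$ and $m$ there is a problem satisfying these assumptions for which $\theta_X\equiv-\infty$ whenever $|X|<\beta_m(G)$.*

*Proof.* Taking $x=x_0$ shows that $\theta_X\le f(x_0)$. Let $\lambda$ and $X$ be given by Theorem 3.1, for a decomposition attaining $w_m(G)$. If $x$ agrees with $x_0$ on $X$, then $\operatorname{supp}\eta(x)$ avoids $X$. Hence

$$f(x)+\sum_{i=1}^m\lambda_ig_i(x)\ge f(x_0)+L(\lambda,\eta(x))\ge f(x_0).$$

This proves the first assertion.

For the problem of Theorem 3.2, the Lagrangian equals $L(\lambda,x)$. If $|X|<\beta_m(G)$, it tends to $-\infty$ along the ray given by part (iv) of that theorem. □

**Remark 4.1.** When $G$ has no edges, the bound of $m$ blocks in Lemma 3.2 can also be derived from the matroid form, due to Kalai and Meshulam [17], of Lovász's colourful Helly theorem (see [5], and [18] for later extensions). For a general graph, the families of pairwise non-touching sets need not form a matroid, and Lemma 3.1 takes the place of that structure. The technique of mapping a triangulation into an independence complex goes back to Aharoni and Haxell [2]. Choosing a negative direction continuously in the multiplier is familiar from Agrachev's theory of quadratic maps [1].

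**Remark 4.2.** For $m\ge2$ and a general graph $G$, Theorem 4.1 leaves a factor of at most two between the bounds. We do not know whether $D_m(G)=\beta_m(G)$ always holds.
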